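# A Countable Stay-in-a-Set Game without an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a two-player stochastic game with safety objectives, countably many states and two actions per player that has no Nash equilibrium. A variant has no correlated equilibrium. Both chance and simultaneous moves are needed: with finite action sets and observed actions, every countable stay-in-a-set game that is deterministic or turn-based has a Nash equilibrium. Our first example is a game of survival with three control states. For games of survival we show that existence of a Nash equilibrium is undecidable with two players and $\Sigma^1_1$-complete with four.

## 1 Introduction

In a stochastic game the players repeatedly choose actions, and a law of motion turns their choices into a random change of state. The model goes back to Shapley [16], who solved the finite discounted zero-sum case. For each way of evaluating a play, one asks whether an equilibrium exists and how complex its strategies have to be. Our games have finitely many players, countably many states and finite action sets. Strategies may randomize and, unless stated otherwise, may depend on all earlier states and actions.

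Without discounting, exact equilibria are easily lost. Everett [6] gave a zero-sum game, now known as *hide-or-run*, in which a player who wants to reach a target has no optimal strategy. For turn-based games with bounded Borel payoffs, Mertens and Neyman (cf. [11]) obtained $\varepsilon$-Nash equilibria by having the players punish any deviator. With chance moves and infinitely many states the $\varepsilon$ is needed, even for a single player with a reachability objective (cf. [9]).

Safety objectives behave better. In a *stay-in-a-set game*, Player $i$ has a safe set $G_i$ of states, and his payoff is the probability that play never leaves it. Such a player always has a best reply. Secchi and Sudderth [14] proved that these games have a Nash equilibrium when the state space is finite, and an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$ when it is countable. They extended the second result to bounded upper semicontinuous payoffs [15].

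Hansen and Raskin [8] found a finite turn-based stay-in-a-set game in which no Nash equilibrium is stationary. Alluwaym, Main and Schewe [1] showed that a finite turn-based example requires chance moves, for any number of players. Le Roux and Pauly [10, Example 35] gave a turn-based game with upper semicontinuous payoffs and no subgame perfect equilibrium. These examples exclude particular kinds of equilibria. To our knowledge, it has remained open whether a countable stay-in-a-set game can have no Nash equilibrium at all.

We show that it can, already with two players and two actions each. Thus the $\varepsilon$ cannot be removed from either countable-state theorem of Secchi and Sudderth. A variant of the example has no correlated equilibrium, even with a mediator who watches the play. The construction combines Everett's game with an idea of Hansen and Raskin, who make a player impatient by exposing him to a risk of losing while he waits. In their game a player who waits forever loses almost surely, and his indifference afterwards supports an equilibrium. In ours the total risk is less than 1.

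The first example has a finite description as a game of survival. We use it to show that existence of a Nash equilibrium in such games is undecidable for two players and $\Sigma^1_1$-complete for four.

We also determine how far the turn-based example of [8] can be pushed. Every countable turn-based stay-in-a-set game has a pure Nash equilibrium. However, a countable version of that example has none whose strategies depend only on the sequence of states.

An example without equilibrium must also use chance, as the following induction in the spirit of [14] shows. Suppose the law of motion is deterministic, and induct on the number of players who have not yet lost. If some play keeps all of them safe forever, then following it is an equilibrium. Otherwise, by König's lemma, the histories in which all of them are safe form a finite tree. Where play leaves this tree, fix an equilibrium given by the induction hypothesis. Backward induction with Nash's theorem then completes it to an equilibrium of the whole game.

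## 2 The game

A *game of survival* has finitely many control states, and each player has an integer fortune, initially 1. The control state and the chosen actions determine a rational distribution over pairs consisting of the next control state and a vector of changes to the fortunes, each in $\{-1,0,1\}$. A player wins if his fortune always stays positive. This is a countable stay-in-a-set game whose states record the control state and the fortunes. We borrow the name from Milnor and Shapley [12]. In verification these objectives are called energy objectives.

The game $\mathcal G$ has control states $P$, *Home* and *Hit*, and starts in $P$. There Player 1 chooses to *wait* or *throw*, while Player 2 simultaneously chooses to *hide* or *run*. A *step* is a change of $+1$ with probability $2/3$ and $-1$ with probability $1/3$. Repeated steps starting from $k\ge1$ reach $0$ with probability $2^{-k}$.

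- After (wait, hide), both fortunes take the same step and play stays in $P$.
- After (throw, run), play moves to *Hit* forever. There the fortune of Player 1 is constant, and that of Player 2 takes a step in every round.
- After the other two action pairs, play moves to *Home* forever. There the fortune of Player 1 drops by 1 in every round, and that of Player 2 is constant.

Let $\mathcal G_k$ be the game started in $P$ with both fortunes equal to $k\geq 1$, so that $\mathcal G=\mathcal G_1$. Figure 1 shows its first round.

| | hide | run |
|---|---|---|
| **wait** | $\tfrac23\,\mathcal G_{k+1}+\tfrac13\,\mathcal G_{k-1}$ | $(0,\,1)$ |
| **throw** | $(0,\,1)$ | $(1,\,1-2^{-k})$ |

*Figure 1: The game $\mathcal G_k$. Here $\mathcal G_0$ stands for the payoffs $(0,0)$.*

We use one standard fact throughout. After any history that has positive probability under a Nash equilibrium, every player who has not yet lost is playing a best reply in the remaining game.

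### 2.1 No Nash equilibrium

We show that *none of the games $\mathcal G_k$, $k\geq1$, has a Nash equilibrium.* Given an equilibrium of $\mathcal G_k$, let $w$ be the payoff of Player 1. Let $x$ and $y$ be the probabilities of throwing and running in the first round.

**Step 1: $w>0$.** Let Player 1 always wait. Suppose that Player 2 then runs with positive probability before the fortunes reach 0. Then he does so at some particular history of positive probability, and Player 1 gets a positive payoff by throwing at exactly that history. Otherwise, always waiting gives her $1-2^{-k}>0$.

**Step 2: $0<x<1$ and $0<y<1$.** We use induction on $k$. If $x=1$, hiding gives Player 2 payoff 1 and running gives less. Then $y=0$ and $w=0$, contrary to Step 1. So $x<1$. If $y=1$, the only best reply has $x=1$, so also $y<1$.

Hence (wait, hide) has positive probability, and it may be followed by a step down. If $k=1$, Player 2 has then lost. If $k>1$, play continues with an equilibrium of $\mathcal G_{k-1}$, which by induction reaches *Hit* with positive probability. In both cases hiding gives Player 2 less than 1. If $x=0$, running would give him 1, contradicting $y<1$. So $x>0$.

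Throwing is therefore optimal for Player 1, which gives $w=y$. Step 1 now yields $y>0$.

**Step 3: the contradiction.** Waiting is optimal for Player 1 as well. If $w'$ is her expected payoff after (wait, hide), then

$$w=y=(1-y)w'. \tag{1}$$

Suppose that some $\mathcal G_k$ has an equilibrium. Let $W$ be the supremum of the payoffs of Player 1 over all equilibria of all the games $\mathcal G_k$. By Step 1 we have $0<W\le 1$.

In every equilibrium, $w'$ is an average of such payoffs and possibly $0$, so $w'\le W$. Then (1) gives $w\le(1-w)W$, that is, $w\le W/(1+W)$. Taking the supremum yields $W\le W/(1+W)<W$, which is impossible.

### 2.2 Stationary $\varepsilon$-Nash equilibrium

Approximate equilibria of $\mathcal G$ are very simple. For $0<\varepsilon\le1$, let Player 1 always throw and let Player 2 always run with probability $\varepsilon$. The payoffs are $\varepsilon$ and $1-\varepsilon/2$.

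Whatever Player 1 does, play leaves $P$ almost surely, and her only throw hits with conditional probability $\varepsilon$. So she is playing a best reply, while Player 2 can gain at most $\varepsilon/2$.

### 2.3 No correlated equilibrium

Suppose that before each round a mediator sends each player a private message. The joint distribution of the messages may depend on all earlier messages, states and actions. A *correlated equilibrium* is a Nash equilibrium of the game extended by some mediator. This covers public randomization and correlation of entire strategies before play.

Define a game $\mathcal G'$ with the same actions as $\mathcal G$, nonterminal states $t=1,2,\dots$, and initial state $1$. Put

$$\eta_t=2^{-t},\qquad \delta_t=\frac{3}{2^{t+2}-1}.$$

After (wait, hide) in state $t$, both players lose with probability $\delta_t$, and otherwise play moves to $t+1$. After (throw, run) the game ends, Player 1 wins, and Player 2 loses with probability $\eta_t$. After the other two pairs the game ends and only Player 2 wins. Both players win an infinite play. With absorbing states for the outcomes, this is a stay-in-a-set game.

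We show that *$\mathcal G'$ has no correlated equilibrium.* The parameters satisfy

$$\delta_t+(1-\delta_t)\frac{\eta_{t+1}}2=\eta_t,\qquad \delta_t\ge\frac34\eta_t,\qquad \prod_t(1-\delta_t)>0. \tag{2}$$

Say that Player 2 *plays uniformly* if he chooses each action by a fresh fair coin. Play then ends almost surely. By the identity in (2), his probability of losing from state $t$ is exactly $\eta_t/2$, whatever Player 1 and the mediator do.

Suppose a correlated equilibrium is given, and let $r_t$ be the probability of reaching $t$. Let $a_t$, $b_t$ and $c_t$ be the probabilities of reaching $t$ and there playing (throw, run), (wait, run) and (wait, hide), respectively. Let $U_t$ be the probability that $t$ is reached and Player 1 wins. Let $Z_t$ be the probability that $t$ is reached and Player 2 loses. Then

$$U_t=a_t+U_{t+1},\qquad Z_t=\eta_ta_t+\delta_tc_t+Z_{t+1},\qquad r_{t+1}\le c_t .$$

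The argument of Step 1, using the product in (2), gives $U_1>0$. Now consider three deviations, each of which follows the equilibrium until state $t$.

1. Player 1 throws at $t$. This replaces $U_t$ by $a_t+b_t$, so $a_t+b_t\le U_t$.
2. Whenever Player 2 would run at $t$, he hides instead and then plays uniformly. By (2) this replaces the loss $\eta_ta_t$ by $\eta_tb_t$, so $a_t\le b_t$.
3. Player 2 plays uniformly from $t$ on. This gives $Z_t\le r_t\eta_t/2$.

The first two inequalities give $a_t\le U_t/2$, and hence $U_{t+1}\ge U_t/2$. Therefore

$$2^tU_t\ge 2U_1>0\quad\text{for all }t. \tag{3}$$

Put $z_t=Z_t/\eta_t$. The third inequality says $r_t\ge 2z_t$, and so

$$z_t\;\ge\; a_t+\tfrac34r_{t+1}+\tfrac12z_{t+1}\;\ge\; a_t+2z_{t+1}.$$

It follows that $\sum_t2^{t-1}a_t\le z_1$ and $z_t\to0$. Since $U_{t+1}\le r_{t+1}\le\frac43z_t$, also $U_t\to0$, so $U_t=\sum_{s\ge t}a_s$. But then $2^tU_t\le\sum_{s\ge t}2^sa_s\to0$, contradicting (3).

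### 2.4 Deciding existence of a Nash equilibrium

We show that *existence of a Nash equilibrium in a game of survival is undecidable for two players and $\Sigma^1_1$-complete for four players.* Consequently, some four-player game of survival has a Nash equilibrium but no computable one, since otherwise the problem would be arithmetical.

Brice, J.-F. Raskin and van den Bogaard [5] encoded counters in energy levels to prove undecidability of questions about the payoffs of equilibria. Bouyer, Markey and Stan [3] passed from such questions to plain existence, for terminal-reward games, by attaching a game without equilibrium. We use both ideas.

A two-counter machine starts at instruction $\ell_0$ with both counters zero. An *increment* raises a counter. A *test* branches on whether a counter is zero, and decrements it if it is not. We represent a counter value $c$ by the fortune $c+1$.

Using suitable control states, we can *release* a player by keeping his fortune constant forever, or *make him lose* by lowering it in every round. A *coin toss* does each with probability $1/2$.

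**Two players.** Take a deterministic machine that empties its counters before halting. Its halting problem is undecidable [13]. The instructions become control states, Player $j$ holds counter $j$, and halting leads to $\mathcal G$.

At a test of his counter, Player $j$ announces "zero" or "positive". After "zero", with probability $3/4$ he gets a coin toss and the other player is released. After "positive", his fortune drops by 1, and with probability $3/4$ both players are released. With the remaining probability $1/4$, play follows the announced branch.

If the counter is zero, the truth gives him at least $3/8$ and a lie gives $0$. If it is positive, the truth gives at least $3/4$ and a lie at most $3/8+1/4=5/8$. So the truth is strictly better, however play continues.

If the machine does not halt, truthful play is therefore an equilibrium. If it halts, any equilibrium would reach $\mathcal G$ with positive probability before either player has lost. Section 2.1 excludes this.

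**Four players.** Now remove halting, and allow *choice* instructions with two possible successors. A computation is *recurring* if it visits $\ell_0$ infinitely often. Deciding whether a machine has a recurring computation is $\Sigma^1_1$-hard [2].

Players 3 and 4 hold the counters. For each instruction $\ell$ there is a control state $P_\ell$ in which Players 1 and 2 play one round of $\mathcal G$. Play starts in $P_{\ell_0}$. On entering *Home* or *Hit*, Players 3 and 4 get a coin toss. After (wait, hide) and its step, instruction $\ell$ is executed by the following rules, and play moves to the state of the next instruction.

- If $\ell=\ell_0$, then first, with probability $1/2$, the game ends. Players 1 and 2 are released, and Players 3 and 4 get a coin toss.
- Increments are automatic, and Player 3 makes the choices.
- At a test of the counter of Player $j\in\{3,4\}$, Player $7-j$ announces "zero" or "positive". If Player $j$ *accepts*, the test is executed as announced.
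- If Player $j$ instead *objects*, Players 1 and 2 move to a copy of $\mathcal G$ with their current fortunes, and the announcer is made to lose. After objecting to "zero", Player $j$ pays 1 and is released. After objecting to "positive", he gets a coin toss.

Suppose there is a recurring computation. Let Players 3 and 4 follow it, announce truthfully, and accept. Whatever Players 1 and 2 do, the probability that the simulation outlasts $m$ executions of $\ell_0$ is at most $2^{-m}$. Their payoffs are thus continuous on the compact spaces of their pure strategies. Such a game has a mixed equilibrium [7], which by Kuhn's theorem we may take in behavior strategies.

Let Players 1 and 2 play this equilibrium. After any choice or announcement that departs from the computation, nobody objects, and Players 1 and 2 play (throw, hide) in the next round. Players 3 and 4 each have conditional payoff $1/2$ throughout the simulation. A different choice or announcement also gives the deviator $1/2$, and objecting to a true announcement gives $0$ or $1/2$. So the profile is a Nash equilibrium.

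Conversely, suppose a Nash equilibrium is given. Call a history *good* if it has positive probability, it ends in some $P_\ell$, and Players 1 and 2 have not lost. By Section 2.1, an objection has probability zero while these two players have not lost.

Steps 1 and 2 of Section 2.1 apply at every good history. For Step 1, a waiting Player 1 can still lose only through the steps of her fortune or through Player 2 running. For Step 2, a step down from fortune $k>1$ leads with probability at least $1/2$ to a good history with fortune $k-1$, so the same induction works. Thus at every good history all four action pairs have positive probability, $w>0$, and (1) holds. In particular, every good history has a good proper extension.

All announcements along a good history are true. Otherwise consider the first false one, before which Players 3 and 4 have not lost. Accepting a false "positive" ruins Player $j$, whereas objecting gives him $1/2$. Accepting a false "zero" gives him less than 1, since *Home* follows with positive probability, whereas objecting gives him 1. In neither case would he accept.

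Finally, every good history $h$ extends to a good history ending in $P_{\ell_0}$. If not, let $W>0$ be the supremum of the payoffs of Player 1 at $h$ and its good extensions. At each of these, $w'$ is an average of such payoffs and $0$. Step 3 then gives the same contradiction as before. Extending repeatedly, we obtain a recurring computation.

For membership in $\Sigma^1_1$, view a profile $\sigma$ as a sequence of reals. Let $u_i^N(\sigma)$ be the probability that Player $i$ survives $N$ rounds, and let $\bar u_i^N(\sigma)$ be its maximum over his pure strategies. Both are computable from $\sigma$. His payoff is $\inf_Nu_i^N(\sigma)$, and by compactness his best reply gives $\inf_N\bar u_i^N(\sigma)$. Equality of these numbers for every $i$ is an arithmetical condition on $\sigma$.

## 3 Turn-based games

### 3.1 Nash equilibria

We show that *every turn-based stay-in-a-set game with countably many states, finite action sets and observed actions has a pure Nash equilibrium, which is positional until the first deviation.*

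We follow the scheme of Mertens and Neyman. The obstacle is that an optimal punishment need not exist. We therefore give each player a positional strategy that earns strictly more than his value wherever he cannot be held to exactly that value. This is a uniform version of the strong determinacy of finitely branching reachability games, due to Brázdil et al. [4]. The block argument below follows their approach, and transfinite pruning is also used by Kiefer et al. [9].

Fix Player $i$, regard the others as a single opponent, and stop play when it leaves $G_i$. A *restriction* $B$ assigns to every state $s$ a nonempty set $B(s)$ of its actions. Define

$$v_B(s)=\inf_\tau\sup_\sigma\Pr\nolimits_s^{\sigma,\tau}(\text{play stays in }G_i),$$

where $\sigma$ and $\tau$ range over the pure strategies of Player $i$ and the opponent that use only actions from $B$. By Kuhn's theorem, randomizing does not help Player $i$ against a fixed $\tau$.

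Let $v_B(s,a)$ be the expectation of $v_B$ after action $a$ at $s$. Continuation strategies can be chosen separately after each first move. Hence, for $s\in G_i$, the value $v_B(s)$ is the maximum of $v_B(s,a)$ over $B(s)$ if Player $i$ controls $s$, and the minimum otherwise. Let $B^*(s)$ be the set of actions attaining it. Outside $G_i$ put $B^*(s)=B(s)$.

Suppose Player $i$ uses only $B^*$ and the opponent uses only $B$. Then $v_B$ is a bounded submartingale along the play, and it vanishes outside $G_i$. This gives the following observation.

> **(A)** Under these assumptions, Player $i$ wins from $s$ with probability at least $v_B(s)$. The inequality is strict if the opponent uses an action outside $B^*$ with positive probability.

Let $B_0$ allow all actions, put $B_{\alpha+1}=B_\alpha^*$, and take intersections at limit ordinals. These are nonempty because action sets are finite. The sequence stabilizes at some ordinal $\theta$, where $B_\theta^*=B_\theta$.

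Write $v_\alpha=v_{B_\alpha}$ and $v=v_0$. For $\alpha<\beta$ we have $B_\beta\subseteq B_\alpha^*$, so (A) gives $v_\alpha\le v_\beta$. Let

$$K=\{s: v_\theta(s)=v(s)\}.$$

On $K$, all the functions $v_\alpha$ agree.

**Claim 1.** *Suppose Player $i$ uses only $B_\theta$ and, against some strategy of the opponent, wins from $s$ with probability exactly $v(s)$. Then $s\in K$.*

We show by induction on $\alpha\le\theta$ that the opponent uses only $B_\alpha$ at histories of positive probability. This is clear at $0$ and at limits. If it holds for $\alpha$, then (A) gives $v(s)\ge v_\alpha(s)\ge v(s)$. So (A) holds with equality, and the opponent uses only $B_{\alpha+1}$. At $\alpha=\theta$ the same inequalities give $s\in K$.

**Claim 2.** *From every $s\in K$, the opponent has a pure strategy that holds Player $i$ to at most $v(s)$.*

We may assume $s\in G_i$. Two properties hold at each $s'\in K\cap G_i$.

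First, actions in $B_\theta$ keep play in $K$. Indeed, for $a\in B_\theta(s')$ we have $v_\theta(s',a)=v_\theta(s')=v(s')=v(s',a)$, while $v_\theta\ge v$ everywhere.

Second, if Player $i$ controls $s'$, then $B_\theta(s')=B_1(s')$. Indeed, an action $a\in B_1(s')\cap B_\alpha(s')$ satisfies

$$v_\alpha(s')\ge v_\alpha(s',a)\ge v(s',a)=v(s')=v_\alpha(s'),$$

so it is never removed.

For now, restrict both sides to $B_\theta$. For each $s'\in K\cap G_i$ there are a pure strategy $\tau_{s'}$ and a number $N_{s'}\ge1$ such that, whatever Player $i$ does, he loses within $N_{s'}$ rounds with probability at least $(1-v(s'))/2$.

This is trivial if $v(s')=1$. Otherwise, since $v_\theta(s')=v(s')$, choose $\tau_{s'}$ so that every pure strategy of Player $i$ loses with probability greater than $(1-v(s'))/2$. His pure strategies form a compact product of finite sets. Those that exceed this bound within $N$ rounds form an open set, because finitely many histories witness the strict inequality. These sets increase with $N$ and cover the space, so one of them is the whole space.

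The opponent now plays in blocks. In a block starting at $s'$, he follows $\tau_{s'}$ for $N_{s'}$ rounds. Let $q_j$ be the probability that Player $i$ loses during block $j$. Let $m_j$ be the expectation of $(1-v)\mathbf 1_{G_i}$ at the start of that block. Since $v$ is a martingale under $B_\theta$,

$$m_j=q_j+m_{j+1},\qquad q_j\ge m_j/2 .$$

Thus $m_j\to0$ and $\sum_jq_j=m_1=1-v(s)$. Player $i$ wins with probability exactly $v(s)$.

It remains to lift the restriction on Player $i$. Suppose he first uses an action $a\notin B_\theta(s')$ at $s'$. By the two properties above, $s'\in K$ and $v(s',a)<v(s')$. The opponent then switches to a strategy close enough to optimal to hold him to $v(s')$. By (A), keeping to $B_\theta$ would have given Player $i$ at least $v(s')$. So leaving $B_\theta$ gains nothing, and Claim 2 follows.

**The equilibrium.** Carry out the construction for every player $i$, obtaining $v^i$ and a final restriction. Let each player fix a positional strategy within his own final restriction. Let $u_i(s)$ be the resulting payoff from $s$. By (A), $u_i(s)\ge v^i(s)$.

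The other players have a pure joint strategy $\tau^{i,s}$ that holds Player $i$ to at most $u_i(s)$ from $s$. If $u_i(s)>v^i(s)$, this follows from the definition of $v^i$. If equality holds, it follows from Claims 1 and 2.

Everyone follows the positional profile until the first deviation. If Player $i$ makes it at $s$, the others follow $\tau^{i,s}$ as though play had begun at that visit to $s$. Unless he has already lost, he then gets at most $u_i(s)$, which is what conforming gives him. So this is a Nash equilibrium.

### 3.2 No Nash equilibrium depending only on states

The equilibrium above reacts to the actions of a deviator. We show that this is unavoidable: *there is a countable two-player turn-based stay-in-a-set game with no Nash equilibrium whose strategies depend only on the sequence of states.* This excludes stationary equilibria, Markov equilibria, and equilibria that remember only who has lost, as in [14]. The game uses the unreliable quit action of Hansen and Raskin, with shrinking stakes similar to those of Le Roux and Pauly.

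The nonterminal states are $(t,1)$ and $(t,2)$ for $t\ge1$, and play starts in $(1,1)$. In $(t,j)$, Player $j$ may continue or try to quit. An attempt ends the game with probability $3/4$, and otherwise has the effect of continuing.

- If Player 1 quits successfully at $(t,1)$, she wins with probability $1/2$ and Player 2 wins. Otherwise both lose with probability $2^{-t}$, and with the remaining probability play moves to $(t,2)$.
- If Player 2 quits successfully at $(t,2)$, Player 1 loses and he loses with probability $2^{-t-1}$. Otherwise play moves to $(t+1,1)$.

Both players win an infinite play.

Each nonterminal state is reached by a unique sequence of states, and with positive probability under every profile. An equilibrium of the stated kind is therefore given by quitting probabilities $x_t$ and $y_t$ for Players 1 and 2, and it is an equilibrium from every nonterminal state.

Suppose $\sum_t(x_t+y_t)<\infty$. From $(t,2)$, Player 2 then loses with probability at least $(1-o(1))2^{-t}$ as $t\to\infty$. By trying to quit there and never again, he loses with probability at most $\frac34 2^{-t-1}+\frac14 2^{-t}=\frac58 2^{-t}$. For large $t$ this is an improvement.

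So the sum diverges, and from every state the game ends almost surely. Player 1 then wins with probability at most $1/2$ from every nonterminal state. Continuing at $(t,1)$ gives her at most $(1-2^{-t})/2$, which is less than a successful quit. Hence $x_t=1$ for all $t$.

Now Player 2, by never quitting, loses from $(t+1,1)$ with probability at most $\frac14 2^{-t}$. This is less than the loss $2^{-t-1}$ from a successful quit at $(t,2)$. Hence $y_t=0$ for all $t$. But then Player 1, by never quitting, wins from $(3,1)$ with probability at least $3/4$, a contradiction.

## 4 Conclusion and Further Problems

With finite action sets and observed actions, a countable stay-in-a-set game has a Nash equilibrium if it is finite [14], deterministic or turn-based. The game $\mathcal G$ shows that outside these classes existence fails already for two players with two actions each.

Several questions about games of survival remain. Our game $\mathcal G'$ uses infinitely many different transition probabilities. Does every game of survival have a correlated equilibrium? Our $\Sigma^1_1$-hardness proof uses four players. Do two or three suffice?

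Hansen and Raskin also asked about stationary $\varepsilon$-Nash equilibria in finite stay-in-a-set games. The same question can be asked for countable games, where by Section 2.2 the game $\mathcal G$ is not a counterexample.
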